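# A short proof that risk averse competitive equilibrium need not be unique

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gérard, Leclère and Philpott exhibited a two-scenario market without risk trading in which agents with coherent risk measures and strictly concave objectives have three equilibria, two stable and one unstable. We give a proof for their instance that can be checked by hand. Market clearing confines prices to a line, and one quadratic on that line determines both the equilibria and their stability. The argument also shows that there are no other equilibria, and it applies to all nearby cost and utility parameters. We include a multiplier-free proof of their companion result, that an equilibrium with complete risk trading is socially optimal.

## 1. Introduction

An electricity producer must often commit part of its output before demand and real-time costs are known. When agents are risk averse, the outcome of such a market depends on the contracts available to them. If agents use coherent risk measures and every risk can be traded, a competitive equilibrium maximizes a risk-adjusted social welfare (see Ralph and Smeers [9], Philpott et al. [8] and, for several stages, Ferris and Philpott [5]). Strict concavity then determines the equilibrium quantities.

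Without risk trading this conclusion can fail. Abada et al. [1] study multiple solutions in capacity investment models with incomplete markets, and Toda and Walsh [11] survey the uniqueness question in general equilibrium. The main result of Gérard, Leclère and Philpott [6] is that one producer, one consumer and two scenarios are enough. Their market has a unique social optimum and three equilibria, of which two are stable and one is unstable.

The derivation in [6], which is the only one we know, works in the plane of prices. It solves the producer's problem in three regions and obtains six curves of zero excess supply, namely four lines and two conics. It then determines which intersections lie in the right regions. Stability is settled by computing eigenvalues with a computer algebra system.

In this paper we clear the market first. Both prices become affine functions of the first-stage output, so the difference between the producer's profits in the two scenarios becomes a quadratic in one variable. Its sign gives all the equilibria, and its slope gives the instability of the middle one. We need no partition of the price plane, intersection of conics or machine computation. We also drop the restriction $0<\pi_1<\pi_2$ under which [6] works, and so obtain an exact count.

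The model, the instance and the three equilibria are due to [6]. Resolving the spot market for a given first-stage decision is a familiar device in capacity models (see e.g. Ehrenmann and Smeers [4]). Our contribution is the resulting proof. The observations in [6] about which equilibria particular solvers return are experimental, and we do not revisit them.

Section 2 sets out the model. Section 3 gives a short proof of the complete-market result of [6]. Section 4, which does not use Section 3, proves the main theorem.

### 1.1. Notation

The scenario set $\Omega$ is finite. Random variables are written in bold, and products and inequalities between them are taken scenario by scenario. We write $\boldsymbol\mu\cdot\mathbf Z=\sum_\omega\boldsymbol\mu(\omega)\mathbf Z(\omega)$, and $\mathbf Z\perp\boldsymbol\mu$ means $\boldsymbol\mu\cdot\mathbf Z=0$.

## 2. Statement of the problem

A producer chooses an output $x$ before the scenario is known and a further output $\mathbf x_r$ afterwards. A consumer buys $\mathbf y$. Before payments, their welfares are

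$$
\mathbf W_p=-\tfrac12cx^2-\tfrac12\mathbf c_r\mathbf x_r^2,\qquad
\mathbf W_c=\mathbf V\mathbf y-\tfrac12\mathbf r\mathbf y^2,
$$

where $c,\mathbf c_r,\mathbf V,\mathbf r$ are positive. Random welfare is evaluated by a coherent risk measure (Artzner et al. [2]), that is, by a functional

$$
\mathbb F[\mathbf Z]=\min_{\mathbb Q\in\mathcal Q}\mathbb E_{\mathbb Q}[\mathbf Z],
$$

whose *risk set* $\mathcal Q$ is a nonempty closed convex set of probabilities on $\Omega$.

### 2.1. Social planner problems

A plan $(x,\mathbf x_r,\mathbf y)$ is *feasible* if $x+\mathbf x_r\ge\mathbf y$. Put $\mathbf W_{sp}=\mathbf W_p+\mathbf W_c$. The risk neutral problem $\mathrm{RnSp}(\mathbb P)$ maximizes $\mathbb E_{\mathbb P}[\mathbf W_{sp}]$ over feasible plans. The risk averse problem $\mathrm{RaSp}(\mathbb F)$ maximizes $\mathbb F[\mathbf W_{sp}]$ over the same set.

### 2.2. Equilibrium problem

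At prices $\boldsymbol\pi$ the agents' payoffs are

$$
\mathbf Z_p=\mathbf W_p+\boldsymbol\pi(x+\mathbf x_r),\qquad
\mathbf Z_c=\mathbf W_c-\boldsymbol\pi\mathbf y .
$$

The prices are an equilibrium of $\mathrm{RaEq}(\mathbb F)$ if some maximizer $(x,\mathbf x_r)$ of $\mathbb F[\mathbf Z_p]$ and some maximizer $\mathbf y$ of $\mathbb F[\mathbf Z_c]$ satisfy

$$
0\le x+\mathbf x_r-\mathbf y\ \perp\ \boldsymbol\pi\ge0. \tag{1}
$$

When the maximizers are unique, let $z(\boldsymbol\pi)=x+\mathbf x_r-\mathbf y$ be the excess supply. Stability refers to the tâtonnement of Samuelson [10], in which prices fall under excess supply:

$$
\dot{\boldsymbol\pi}=-z(\boldsymbol\pi). \tag{2}
$$

We use the linearization principle (see [7]). Suppose $z$ is continuously differentiable near one of its zeros, with Jacobian $J$ there. That zero is locally asymptotically stable if every eigenvalue of $J$ has positive real part, and it is unstable if some eigenvalue has negative real part. The differential equation in [6] is printed without the minus sign, but the eigenvalue test applied there is this one.

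### 2.3. Trading risk

Suppose now that a claim to one unit of money in scenario $\omega$, an Arrow–Debreu security, can be bought or sold in advance at price $\boldsymbol\mu(\omega)$. Agent $j\in\{p,c\}$ has a coherent risk measure $\mathbb F_j$ with risk set $\mathcal Q_j$. It chooses its quantities and a portfolio $\mathbf a_j\in\mathbb R^\Omega$ to maximize

$$
\mathbb F_j[\mathbf Z_j+\mathbf a_j]-\boldsymbol\mu\cdot\mathbf a_j .
$$

The pair $(\boldsymbol\pi,\boldsymbol\mu)$ is a *risk-trading equilibrium* if some optimal choices satisfy (1) and

$$
0\le-\mathbf a_p-\mathbf a_c\ \perp\ \boldsymbol\mu\ge0. \tag{3}
$$

## 3. From risk-trading equilibrium to social optimum

The following statement is Proposition 3 of [6] together with its Remark 4, without the assumption that the risk sets are polyhedral. The principle behind it, that complete risk trading makes agents act as if risk neutral under a common probability, is found in Ralph and Smeers [9]. See also Cherny [3] for financial markets. The change of variables below is the classical Fisher separation of production from financing, and we claim no novelty for it.

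**Proposition 1.** *Let $(\boldsymbol\pi,\boldsymbol\mu)$ be a risk-trading equilibrium with plan $(x^\sharp,\mathbf x_r^\sharp,\mathbf y^\sharp)$, and let $\mathcal Q=\mathcal Q_p\cap\mathcal Q_c$. Then*

*(i) $\boldsymbol\mu$ is a probability in $\mathcal Q$, and the plan solves $\mathrm{RnSp}(\boldsymbol\mu)$;*

*(ii) the plan solves $\mathrm{RaSp}(\mathbb F)$, where $\mathbb F$ has risk set $\mathcal Q$, and $\boldsymbol\mu$ is a worst-case probability for it.*

*Proof.* Mark equilibrium values by $\sharp$. Let agent $j$ choose the hedged payoff $\mathbf H_j=\mathbf Z_j+\mathbf a_j$ in place of $\mathbf a_j$. Its objective becomes

$$
\boldsymbol\mu\cdot\mathbf Z_j+\big(\mathbb F_j[\mathbf H_j]-\boldsymbol\mu\cdot\mathbf H_j\big).
$$

The two terms have no variable in common, so each is maximized at equilibrium. The second is positively homogeneous, so its maximum is $0$. Thus $\mathbb F_j[\mathbf H]\le\boldsymbol\mu\cdot\mathbf H$ for all $\mathbf H$, with equality at $\mathbf H_j^\sharp$. In particular no hyperplane strictly separates $\boldsymbol\mu$ from the closed convex set $\mathcal Q_j$. Hence $\boldsymbol\mu\in\mathcal Q$.

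For every feasible plan, $\boldsymbol\pi\ge0$ and (1) now give

$$
\mathbb F[\mathbf W_{sp}]
\le\boldsymbol\mu\cdot\mathbf W_{sp}
\le\boldsymbol\mu\cdot(\mathbf Z_p+\mathbf Z_c)
\le\boldsymbol\mu\cdot(\mathbf Z_p^\sharp+\mathbf Z_c^\sharp)
=\boldsymbol\mu\cdot\mathbf W_{sp}^\sharp, \tag{4}
$$

which proves (i). For every $\mathbb Q\in\mathcal Q$, conditions (1) and (3) give

$$
\boldsymbol\mu\cdot\mathbf W_{sp}^\sharp
=\boldsymbol\mu\cdot(\mathbf H_p^\sharp+\mathbf H_c^\sharp)
=\mathbb F_p[\mathbf H_p^\sharp]+\mathbb F_c[\mathbf H_c^\sharp]
\le\mathbb E_{\mathbb Q}[\mathbf H_p^\sharp+\mathbf H_c^\sharp]
\le\mathbb E_{\mathbb Q}[\mathbf W_{sp}^\sharp].
$$

So $\boldsymbol\mu\cdot\mathbf W_{sp}^\sharp=\mathbb F[\mathbf W_{sp}^\sharp]$, and (4) proves (ii). $\square$

## 4. Three risk averse equilibria

We return to the market without securities and take the instance of [6]. Here $\Omega=\{1,2\}$, scenario values carry a subscript $i$, the risk set is $\mathcal Q=\{(p,1-p):\frac14\le p\le\frac34\}$, and

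$$
c=\tfrac{23}2,\qquad (c_1,r_1,V_1)=(1,2,4),\qquad (c_2,r_2,V_2)=\big(\tfrac72,10,\tfrac{48}5\big). \tag{5}
$$

**Theorem 2.** *With this risk set, the following statements hold for the parameters (5), and for all parameters in a neighbourhood of them in $\mathbb R^7$.*

*(i) $\mathrm{RaSp}(\mathbb F)$ has a unique solution, but $\mathrm{RaEq}(\mathbb F)$ has exactly three equilibria $\boldsymbol\pi^A,\boldsymbol\pi^B,\boldsymbol\pi^C$. The point $\boldsymbol\pi^B$ lies on the open segment joining the other two.*

*(ii) Under (2), $\boldsymbol\pi^A$ and $\boldsymbol\pi^C$ are locally asymptotically stable, and $\boldsymbol\pi^B$ is an unstable saddle.*

*(iii) No equilibrium dominates another. The producer strictly prefers $A$ to $B$ to $C$, and the consumer has the opposite order.*

We first work with (5), and treat nearby parameters in Section 4.3.

### 4.1. Finding the equilibria

The objectives of the planner and of the two agents are each a minimum of two strictly concave quadratics. Each is therefore strictly concave and tends to $-\infty$ at infinity, so all three problems have unique solutions.

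**Best responses.** Since $\mathbb F$ is strictly increasing in each coordinate, second-stage quantities are optimized scenario by scenario:

$$
x_i=\pi_i/c_i,\qquad y_i=(V_i-\pi_i)/r_i .
$$

The producer's profit in scenario $i$ is then $P_i=-\frac12cx^2+\pi_ix+\pi_i^2/(2c_i)$. Its objective is $\frac12(P_1+P_2)-\frac14|G|$, where the profit gap

$$
G(x,\boldsymbol\pi)=P_2-P_1=(\pi_2-\pi_1)x+\frac{\pi_2^2}{2c_2}-\frac{\pi_1^2}{2c_1}
$$

is affine in $x$. A concave function is maximal exactly where $0$ is a supergradient. Hence $x$ is the optimal output $X(\boldsymbol\pi)$ if and only if, for some $p\in[\frac14,\frac34]$,

$$
cx=p\pi_1+(1-p)\pi_2,\qquad p=\tfrac34\ \text{ if }G>0,\qquad p=\tfrac14\ \text{ if }G<0. \tag{6}
$$

For $\boldsymbol\pi\ge0$ the optimal $x,x_1,x_2$ are nonnegative, so imposing sign constraints on production changes nothing.

**Market clearing.** The excess supply is

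$$
z_i=x+\alpha_i\pi_i-\beta_i,\qquad \alpha_i=\frac1{c_i}+\frac1{r_i},\quad \beta_i=\frac{V_i}{r_i}, \tag{7}
$$

where $x=X(\boldsymbol\pi)$, $\alpha=(\frac32,\frac{27}{70})$ and $\beta=(2,\frac{24}{25})$.

Equilibrium prices are positive. Indeed $x\ge0$, so (1) gives $\pi_i\le\beta_i/\alpha_i<3$ for both $i$. Then (6) gives $x<3/c<\beta_i$, and $\pi_i=0$ would make $z_i$ negative.

Thus every equilibrium has $z=0$ and lies on the line $\pi_i=\Pi_i(x):=(\beta_i-x)/\alpha_i$, that is,

$$
\Pi(x)=\Big(\frac{4-2x}{3},\ \frac{336-350x}{135}\Big).
$$

Conversely, a positive vector $\Pi(x)$ is an equilibrium whenever $x$ satisfies (6) at these prices.

**One quadratic.** On this line, the equation in (6) reads

$$
x=\xi(p):=\frac{672-312p}{3805-520p}.
$$

The function $\xi$ is a nonconstant ratio of affine functions with positive denominator on $[0,1]$, so it is strictly monotone there. It maps $[\frac14,\frac34]$ onto $[x_A,x_C]$, where

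$$
x_A=\xi(\tfrac34)=\tfrac{438}{3415},\qquad x_C=\xi(\tfrac14)=\tfrac{198}{1225}.
$$

The profit gap on the line is the concave quadratic

$$
g(x):=G(x,\Pi(x))
=\frac{(336-350x)(48+85x)}{135^2}-\frac{(4-2x)(2+2x)}{9}
=\frac{-21650x^2+3660x-72}{135^2}.
$$

Its roots are $x_-=(183-9\sqrt{221})/2165$ and $x_B=(183+9\sqrt{221})/2165$. Using $14<\sqrt{221}<15$, we get

$$
x_-<0.1<x_A<0.14<x_B<0.15<x_C. \tag{8}
$$

So on $[x_A,x_C]$ the gap $g(x)$ has the sign of $x_B-x$. Condition (6) therefore has exactly one solution for each sign of the gap:

| Sign of $g$ | Weight $p$ | Output $x$ | Prices $\Pi(x)$, rounded |
|---|---|---|---|
| $g>0$ | $3/4$ | $x_A$ | $\boldsymbol\pi^A=(1.2478,\ 2.1564)$ |
| $g=0$ | $\xi^{-1}(x_B)\in(1/4,3/4)$ | $x_B$ | $\boldsymbol\pi^B=(1.2358,\ 2.1095)$ |
| $g<0$ | $1/4$ | $x_C$ | $\boldsymbol\pi^C=(1.2256,\ 2.0698)$ |

These prices are positive, and $\Pi$ is affine and injective. This proves (i).

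### 4.2. Stability

Where $X$ is smooth, write $X_i=\partial X/\partial\pi_i$. By (7), the Jacobian of $z$ is

$$
J=\begin{pmatrix}\alpha_1+X_1&X_2\\X_1&\alpha_2+X_2\end{pmatrix},
\qquad
\det J=\alpha_1\alpha_2\Big(1+\frac{X_1}{\alpha_1}+\frac{X_2}{\alpha_2}\Big).
$$

At $\boldsymbol\pi^A$ and $\boldsymbol\pi^C$ the gap is nonzero. By continuity, $x=(p\pi_1+(1-p)\pi_2)/c$ with the same $p$ still satisfies (6) at nearby prices, so it equals $X(\boldsymbol\pi)$. Hence $X_1,X_2>0$, and $J$ has positive trace and determinant. Both eigenvalues have positive real part, so these two equilibria are locally asymptotically stable.

Near $\boldsymbol\pi^B$ we have $\pi_2>\pi_1$. The root $x$ of $G(\cdot,\boldsymbol\pi)$ and the weight $p=(\pi_2-cx)/(\pi_2-\pi_1)$ are then smooth in $\boldsymbol\pi$, and $p$ stays in $(\frac14,\frac34)$. By (6) this root is $X(\boldsymbol\pi)$, so for every $x$,

$$
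G(x,\boldsymbol\pi)=(\pi_2-\pi_1)\big(x-X(\boldsymbol\pi)\big).
$$

Substitute $\boldsymbol\pi=\Pi(x)$ and differentiate at $x_B$, where the second factor vanishes. Since $\Pi_i'=-1/\alpha_i$, we obtain

$$
g'(x_B)=(\pi_2^B-\pi_1^B)\,\frac{\det J}{\alpha_1\alpha_2}.
$$

A concave quadratic has negative slope at the larger of its two roots. Hence $\det J<0$, the eigenvalues are real and of opposite signs, and $\boldsymbol\pi^B$ is a saddle. This proves (ii).

### 4.3. Welfare and nearby parameters

Both prices fall strictly from $A$ to $B$ to $C$, and $\pi_i<V_i$ at all three points. The consumer's payoff $(V_i-\pi_i)^2/(2r_i)$ therefore rises strictly in each scenario. The producer sells $y_i>0$ in each scenario, so at higher prices it would earn strictly more in both even without changing its plan. This proves (iii).

For any positive parameters, $\Pi$ is affine, $g$ has degree at most two, and $\xi$ is a ratio of affine functions with positive denominator $c+p/\alpha_1+(1-p)/\alpha_2$. Beyond this, the proof used only the following facts:

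- $\beta_i/\alpha_i<3$ and $3/c<\beta_i$ for $i=1,2$;
- $g$ has negative leading coefficient and positive discriminant, and (8) holds;
- $0<\pi_1<\pi_2$ and $\pi_i<V_i$ at the three points.

These are finitely many strict inequalities between quantities that depend continuously on the parameters near (5). They therefore hold on a neighbourhood of (5), which completes the proof of Theorem 2. $\square$

**Remark.** For suitable data, arbitrarily small risk aversion is enough. Let $p$ range over $[\frac12-\varepsilon,\frac12+\varepsilon]$ with $0<\varepsilon<\frac12$, so that the producer maximizes $\frac12(P_1+P_2)-\varepsilon|G|$. Take

$$
c=5,\qquad (c_1,r_1,V_1)=(1,1,9),\qquad (c_2,r_2,V_2)=(3,6,24).
$$

At any equilibrium $\pi_i\le8$ and $x\le\frac85<\beta_i$, so prices are positive as before. We find

$$
\Pi(x)=\Big(\frac{9-x}2,\ 8-2x\Big),\qquad
\xi(p)=\frac{16-7p}{14-3p},\qquad
g(x)=\frac{(1-x)(13+23x)}{24}.
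$$

On $\xi([0,1])=[\frac9{11},\frac87]$ the gap has the sign of $1-x$, and $0<\Pi_1<\Pi_2$ and $\Pi_i<V_i$. Since $\xi$ is decreasing and $\xi(\frac12)=1$, the proof above gives (i)–(iii) for every such $\varepsilon$. The equilibrium outputs are $\xi(\frac12+\varepsilon)<1<\xi(\frac12-\varepsilon)$. For $\varepsilon=0$, only $x=1$ remains. $\Diamond$
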